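# A Short Proof of the Uniform Local Convergence of Recursive Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inner iteration of recursive quadratic programming is Newton's method applied to a primal–dual form of the stationarity condition of the augmented Lagrangian. Martínez and Santos studied it for equality constrained problems with locally Lipschitz second derivatives, near a nonsingular solution of the Lagrange system. They proved that, for all sufficiently small values of the penalty parameter, the size of the convergence region, the error constants and the $Q$-superlinear rate of the primal iterates can be taken independent of that parameter. In this paper, all these conclusions are derived, under the same assumptions, from one inequality that compares a Newton iterate with an arbitrary nearby point. The same inequality shows that the penalized solutions exist, so neither the implicit function theorem nor a convergence theorem for Newton's method is needed.

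**Key Words.** Recursive quadratic programming, penalty parameter, Newton's method, uniform convergence.

## 1 Introduction

Recursive quadratic programming (RQP) is an approach to constrained minimization that goes back to Bartholomew-Biggs (see Ref. [1]). Consider the problem

$$\text{Minimize } f(x) \quad \text{subject to } h(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are of class $C^2$. Fix a multiplier estimate $\lambda\in\mathbb R^m$ and put $\ell(x)=f(x)+\lambda^Th(x)$. For a penalty parameter $\mu>0$, the inner iteration of RQP looks for a stationary point of

$$P_\mu(x)=\ell(x)+\frac1{2\mu}\|h(x)\|_2^2 . \tag{2}$$

The Hessian of $P_\mu$ is in general ill-conditioned when $\mu$ is small, and Gould (Ref. [2]) showed how to compute the Newton direction accurately in spite of this. In RQP, the vector $y=h(x)/\mu$ becomes an independent unknown and Newton's method is applied to the pair $(x,y)$.

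The main result of Martínez and Santos (Ref. [3], Theorems 2.3–2.5) concerns this primal–dual iteration. Suppose that the Lagrange system of (1) has a nonsingular solution, near which the second derivatives are Lipschitz continuous. Then the following properties hold, with constants common to all sufficiently small $\mu$.

- The iteration converges from every point of a ball of fixed radius around the penalized solution.
- If $u$ and $v$ are the current primal and dual errors, both new errors are $O(\|u\|\|v\|+\|u\|^2)$. The first term is absent when $h$ is linear.
- The primal iterates converge $Q$-superlinearly.

The proof in Ref. [3] has three stages. The implicit function theorem supplies the penalized solutions. Next, uniform bounds along this path of solutions are inserted into the local convergence theorem for Newton's method (Ref. [4]). Finally, the error is analyzed a second time, through separate expansions of $\nabla\ell$, $h$ and the $\nabla h_i$ and a block partition of the inverse Jacobian.

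Several related results are available. For $\mu=0$, the mixed error bound is a classical property of the Lagrange–Newton method (see Fletcher, Ref. [5], Section 12.4), and primal rates for perturbed versions of that method are studied in Ref. [6]. Dontchev and Rockafellar (Ref. [7]) developed a general theory of Newton's method with parameters, which in the present setting concerns the pair $(x,y)$. A rate for the pair does not imply a $Q$-rate for $x$. Indeed, Wu, Wang and Hu (Ref. [8]) recently gave an example in which stabilized sequential quadratic programming converges $Q$-quadratically in the pair, while the primal error increases infinitely often.

In the proof given here, the Newton iterate is compared with an *arbitrary* nearby point, which need not be a solution. Since the system is affine in $y$, the comparison requires only one integration in $x$. Three choices of the comparison point then give an invariant ball, a solution in that ball, and all the rates.

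The devices employed are classical. The integral form of the Taylor remainder is the usual tool for Newton's method (Ref. [4]), and linearity in the multipliers underlies the estimate in Ref. [5]. The decrease of the residual is familiar from the Newton–Mysovskii theorem (Ref. [9], Chapter 12). Finding a zero by minimizing a residual over a compact set is a step in a well-known proof of the inverse function theorem (Ref. [10]). The contribution of this paper is to reduce the three stages above to a single estimate. No result from the references is used in the proofs.

Section 2 contains the complete proof. Section 3 illustrates the basic identity on an example, Section 4 discusses a varying penalty parameter, and Section 5 compares the argument with the earlier ones.

## 2 The Primal–Dual Nonlinear System

Let us write $z=(x,y)$ and $\|z\|=\max\{\|x\|,\|y\|\}$, with arbitrary norms on $\mathbb R^n$ and $\mathbb R^m$. Matrices carry the induced norms. For $\mu>0$, the equations $\nabla P_\mu(x)=0$ and $y=h(x)/\mu$ are equivalent to

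$$F_\mu(z)\equiv\begin{pmatrix}\nabla\ell(x)+h'(x)^Ty\\ h(x)-\mu y\end{pmatrix}=0 . \tag{3}$$

For $\mu=0$, this is the Lagrange system of (1), with multiplier $\lambda+y$. The Jacobian is

$$F'_\mu(z)=\begin{pmatrix}\nabla^2\ell(x)+\sum_{i=1}^m y_i\nabla^2h_i(x)&h'(x)^T\\ h'(x)&-\mu I\end{pmatrix}. \tag{4}$$

Its first block column, the derivative of $F_\mu$ with respect to $x$, does not involve $\mu$ and will be denoted by $A(z)$. The RQP iteration maps $z$ to

$$z^+=z-F'_\mu(z)^{-1}F_\mu(z)=\begin{pmatrix}x\\0\end{pmatrix}-F'_\mu(z)^{-1}\begin{pmatrix}\nabla\ell(x)\\h(x)\end{pmatrix}. \tag{5}$$

The last expression is formula (10) of Ref. [3].

**Main Assumptions.** There is a point $z^*=(x^*,y^*)$ such that $F_0(z^*)=0$ and $F_0'(z^*)$ is nonsingular. The functions $\nabla^2\ell$, $\nabla^2h_1,\dots,\nabla^2h_m$ and $h'$ are Lipschitz continuous in a neighborhood of $x^*$.

These assumptions are in force from now on. Let $B=\{z:\|z-z^*\|\le r\}$ and $M=2\|F_0'(z^*)^{-1}\|$. If $r>0$ and $\widehat\mu>0$ are small, then, by continuity, $F'_\mu(z)$ is nonsingular and

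$$\|F'_\mu(z)^{-1}\|\le M\qquad\text{for all } z\in B,\ \mu\in[0,\widehat\mu]. \tag{6}$$

By (4), $A$ is affine in $y$, with coefficients that are bounded and Lipschitz in $x$ near $x^*$. So, for small $r$, there are $a\ge0$ and $b>0$ such that

$$\|A(z)-A(\bar z)\|\le a\|y-\bar y\|+b\|x-\bar x\| \tag{7}$$

for all $z=(x,y)$ and $\bar z=(\bar x,\bar y)$ in $B$. If $h$ is linear, $A$ does not depend on $y$, and we take $a=0$.

The bounds (6) and (7) persist, with the same $M$, $a$ and $b$, when $r$ and $\widehat\mu$ are decreased. Decreasing first $r$ and then $\widehat\mu$, we may assume that

$$4M(a+b)\,r\le1\qquad\text{and}\qquad 4M\widehat\mu\,\|y^*\|\le r . \tag{8}$$

In particular, for all $z,\bar z\in B$,

$$\theta(z,\bar z)\equiv Ma\|y-\bar y\|+Mb\|x-\bar x\|\ \le\ \frac{\|z-\bar z\|}{4r}\ \le\ \frac12 . \tag{9}$$

**Theorem 2.1.** For all $\mu\in[0,\widehat\mu]$ and $z,\bar z\in B$,

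$$M\,\|F_\mu(\bar z)+F'_\mu(z)(z^+-\bar z)\|\le\theta(z,\bar z)\,\|x-\bar x\| \tag{10}$$

and, consequently,

$$\|z^+-\bar z\|\le M\|F_\mu(\bar z)\|+\theta(z,\bar z)\,\|x-\bar x\| . \tag{11}$$

**Proof.** Put $d=\bar x-x$. By (5), and because $F_\mu$ is affine in $y$,

$$F'_\mu(z)(\bar z-z^+)=F_\mu(z)+F'_\mu(z)(\bar z-z)=F_\mu(x,\bar y)+A(z)\,d .$$

Subtracting this from $F_\mu(\bar x,\bar y)$ gives

$$F_\mu(\bar z)+F'_\mu(z)(z^+-\bar z)=\int_0^1\big[A(x+td,\bar y)-A(x,y)\big]\,d\;\mathrm dt . \tag{12}$$

The points $(x+td,\bar y)$ belong to $B$, which is a product of two balls. Hence (7) gives (10), and (11) follows from (10) and (6). □

**Theorem 2.2.** For each $\mu\in[0,\widehat\mu]$, the iteration (5) maps $B$ into $B$, and $F_\mu$ has exactly one zero $\tilde z(\mu)=(\tilde x(\mu),\tilde y(\mu))$ in $B$. The function $\tilde z$ is Lipschitz continuous, and $\|\tilde z(\mu)-z^*\|\le r/2$.

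**Proof.** Let $z\in B$. Take $\bar z=z^*$ in (11). Since $F_\mu(z^*)=(0,-\mu y^*)$, (8) and (9) give $\|z^+-z^*\|\le r/4+r/2$. So $z^+\in B$.

We may therefore take $\bar z=z^+$ in (10), which gives

$$\|F_\mu(z^+)\|\le\frac{\|z-z^+\|}{2M}\le\frac12\|F_\mu(z)\| .$$

Thus the minimum of $\|F_\mu\|$ over the compact set $B$ is at most half of itself, and $F_\mu$ has a zero in $B$.

Finally, let $z,\bar z\in B$ be zeros of $F_\mu$ and $F_\nu$, respectively, with $\nu\in[0,\widehat\mu]$. Then $z^+=z$ and $F_\mu(\bar z)=(0,(\nu-\mu)\bar y)$, so (11) and (9) give

$$\|z-\bar z\|\le2M\,|\mu-\nu|\,\|\bar y\| .$$

This proves uniqueness (take $\nu=\mu$), Lipschitz continuity (since $\|\bar y\|\le\|y^*\|+r$), and the last assertion (take $\nu=0$, $\bar z=z^*$ and use (8)). □

The main theorem now follows from a third choice of $\bar z$.

**Theorem 2.3.** Let $\mu\in[0,\widehat\mu]$ and write $\tilde z=(\tilde x,\tilde y)$ for $\tilde z(\mu)$. Let $z^0\in B$, which holds in particular if $\|x^0-\tilde x\|\le r/2$ and $\|y^0-\tilde y\|\le r/2$. Then the sequence $z^{k+1}=(z^k)^+$ is well defined, remains in $B$ and converges to $\tilde z$. Moreover, for $k=0,1,2,\dots$,

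(i) $\|z^k-\tilde z\|\le2^{-k}\,\|z^0-\tilde z\|$;

(ii) $\|z^{k+1}-\tilde z\|\le Ma\,\|x^k-\tilde x\|\,\|y^k-\tilde y\|+Mb\,\|x^k-\tilde x\|^2$;

(iii) $\|x^{k+1}-\tilde x\|\le2^{-k-1}\,\|x^k-\tilde x\|$.

The constants $r$, $M$, $a$ and $b$ do not depend on $\mu$ or $z^0$, and $a=0$ if $h$ is linear.

**Proof.** By Theorem 2.2, $B$ contains the ball of radius $r/2$ around $\tilde z$, and the iterates are well defined and stay in $B$. Taking $\bar z=\tilde z$ in (11), we obtain

$$\|z^{k+1}-\tilde z\|\le\theta(z^k,\tilde z)\,\|x^k-\tilde x\| .$$

This is (ii). Since $\theta\le1/2$, it implies (i), and hence convergence. By (9) and (i), $\theta(z^k,\tilde z)\le2^{-k}(2r)/(4r)=2^{-k-1}$, which gives (iii). □

**Remarks.** Theorem 2.2, together with (6), contains Theorem 2.1 of Ref. [3]. The three main theorems of that paper are recovered as follows.

| Result of Ref. [3] | Part of Theorem 2.3 above | Constants in the notation of Ref. [3] |
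|---|---|---|
| Theorem 2.3 (convergence region) | (i) | $\varepsilon_1=\varepsilon_2=r/2$ |
| Theorem 2.4 (primal and dual error bounds, including linear $h$) | (ii) | $\alpha=\gamma=Ma$, $\ \beta=\delta=Mb$ |
| Theorem 2.5 (uniform $Q$-superlinear convergence) | (iii) | $c_k=2^{-k-1}$ |

Part (ii) also gives $\|z^{k+1}-\tilde z\|\le M(a+b)\|z^k-\tilde z\|^2$, so the pair converges $Q$-quadratically, uniformly in $\mu$. Observe that one set $B$ of starting points serves for all $\mu\in[0,\widehat\mu]$.

## 3 Worked Example

The integral in (12) is explicit for the test problem of Ref. [3], in which

$$f(x)=x_1^2+2x_2^2,\qquad h(x)=(x_1-2)^2+2(x_2-1)^2-1,\qquad\lambda=0 .$$

Here $x^*=(1-1/\sqrt6)\,(2,1)^T$ and $y^*=\sqrt6-1$. Both Hessians equal $Q=\operatorname{diag}(2,4)$. The leading block of $F'_0(z^*)$ is the positive definite matrix $\sqrt6\,Q$, and $h'(x^*)\ne0$, so the Main Assumptions hold.

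Let $\mu\in[0,\widehat\mu]$ and $z\in B$, and put $u=x-\tilde x(\mu)$ and $v=y-\tilde y(\mu)$. With $\bar z=\tilde z(\mu)$, the identity (12) becomes

$$F'_\mu(z)\,\big(z^+-\tilde z(\mu)\big)=\begin{pmatrix}v\,Qu\\ \tfrac12u^TQu\end{pmatrix}.$$

The right-hand side displays the two terms of Theorem 2.3(ii), with coefficients free of $\mu$. If $u=0$, one step reaches the solution, whatever the dual error. If a small $v\ne0$ is fixed and $u\to0$, the right-hand side has exact order $\|u\|$, while $F'_\mu(z)$ stays bounded. Therefore the mixed term cannot be removed from (ii) in general.

## 4 The Homotopic Setting

In path-following implementations, the penalty parameter may be changed after each Newton step. Fast convergence of schemes of this kind was studied by Gould (Ref. [11]) and, in primal–dual form, by Armand, Benoist, Omheni and Pateloup (Ref. [12]). An estimate of the type used in such analyses can be read directly from Section 2.

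Suppose that $z^0\in B$ and that step $k$ of (5) uses an arbitrary $\mu_k\in[0,\widehat\mu]$. Since $B$ is invariant for each of these values, the sequence is well defined and stays in $B$. Writing $e_k=\|z^k-z^*\|\le r$, we get from (9) and (11) that

$$e_{k+1}\le M\|y^*\|\,\mu_k+\frac{e_k^2}{4r}\le M\|y^*\|\,\mu_k+\frac{e_k}4 .$$

If $\mu_k\to0$, then $\limsup e_k\le\frac14\limsup e_k$, so $z^k\to z^*$. Thus, locally, one step per parameter value suffices for convergence, with no restriction on the ratios $\mu_k/\mu_{k+1}$.

## 5 Final Remarks

The proof in Section 2 uses continuity, the fundamental theorem of calculus and the existence of a minimum on a compact set. In comparison with Ref. [3], the choices $\bar z=z^*$ and $\bar z=z^+$ take the place of the implicit function theorem. The choice $\bar z=\tilde z(\mu)$ takes the place of both the Newton convergence theorem and the second error analysis. The three Taylor remainders are reduced to the single integral (12), and the inverse Jacobian is never partitioned.

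The other natural routes also need two separate arguments. An adaptation of the classical estimate of Ref. [5] to $\mu>0$ requires the path $\tilde z(\mu)$ to be constructed beforehand. A general parametric Newton theory, such as that of Ref. [7], leaves the mixed bound and the primal rate to be proved. Leaving the comparison point free costs nothing in the derivation of (12), and it lets one estimate do both jobs.

The identity (12) also shows why the result holds. The parameter enters (3) only through a term linear in $y$, which Newton's method treats exactly, so $\mu$ is absent from the remainder. The whole system is affine in $y$, so the remainder contains the factor $\bar x-x$. Together with (6), the first fact gives the uniformity and the second gives the primal rate. As in Ref. [3], the conclusions are local, and they concern exact Hessians and unit steps.
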